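# Structure and Recursion in Parse Completion: An Uncomputable Trade-off for Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A parse completion learner builds an acyclic grammar and then generalizes it with rules that reuse its non-terminals. Nowlan asked whether one can always tell how much of each activity a language requires. We show that for context free hypotheses one cannot, even approximately, and even when the target is a regular language over two letters given by an $n$-state deterministic automaton.

For every $\delta<1/2$ it is undecidable, and in fact $\Sigma_2$-hard, to distinguish two kinds of target. Those of the first kind are obtained by adding *one* rule to an acyclic Chomsky Normal Form grammar. Those of the second need more than $n^\delta$ rules added to any acyclic context free grammar. The same gap, two against $n^\delta$, holds for the number of non-terminals. Moreover, among targets of the first kind, no computable function of $n$ bounds the size of the smallest grammar with at most $n^\delta$ added rules, or the length of the examples that parse completion needs to build one.

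## 1 Introduction

Parse completion is a method of grammar induction in which rules are added only when an example cannot be parsed. In his study of the method, Nowlan [13] separates rules that introduce new non-terminals, and so create structure, from rules that reuse old ones, and so may create recursion. He observes that both are needed and asks whether the required amount of each can always be determined.

Nowlan's main theorems bound the structure. For a regular target with an $n$-state automaton, examples of length at most $2n-1$ yield an acyclic right linear grammar from which the target can be reached. For a target with $n$ non-terminals in Chomsky Normal Form (CNF), the bound is $2^{2n-1}$. Neither theorem tries to minimize the number of rules added afterwards. That number matters, because it is the depth to which the learner must search its partial order of grammars. It is natural to hope that somewhat longer examples would bring the target nearly as low in the order as it can ever be. We prove that for CNF hypotheses no computable length is enough, even for regular targets.

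The closest earlier work is that of Gruska, who classified languages by the number of non-terminals they need [5] and showed that this number cannot be computed from a context free grammar [6]. There the undecidable question is hidden in the input grammar. Grammars are also the source of difficulty in the non-recursive trade-off of Meyer and Fischer [10], and in the uncomputable sample bounds of Arenas et al. [1]. When the input is a finite automaton, the classical results are positive. One can compute the star height [8] and the least number of non-deterministic states (a PSPACE-complete problem [9]), and one can decide whether the language is pure context free [3]. We know of no published result that rules out computing the amount of recursion, or the number of non-terminals, from an automaton. We rule out approximating either within a factor $n^\delta$, for any $\delta<1/2$.

Several of our tools have precedents. Numbers attached to the letters of a string are used to encode a correspondence problem in work on infinite alphabets [12]. Our argument for finding pumps is that of Bader and Moura [2]. Recording a state by where a fixed string is cut resembles a device of Mika and Szykuła [11]. The passage from undecidability to a size bound follows Hartmanis [7] (see also [4]). The main new ingredient is the labelling construction of Section 4.

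## 2 The Level of a Language

This section defines the quantities to be measured and describes the proof informally.

The *graph* of a grammar has an arc from $A$ to $B$ when $B$ occurs in the right hand side (RHS) of a rule for $A$. A grammar has *at most $k$ back rules* if deleting at most $k$ rules makes its graph acyclic.

**Definition:** A *base grammar* is a CNF grammar with an acyclic graph, in which every non-terminal is used in the derivation of some string. The *level* of a language $L$ is the least number of CNF rules, containing no new non-terminals, that can be added to some base grammar to give a grammar for $L$.

Base grammars have the form of the grammar $G_S$ constructed in Nowlan's proof for context free languages. In particular, a non-terminal may occur in several rules. For example,

$$S\to AB,\quad S\to AC,\quad C\to DB,\quad D\to AB,\quad A\to a,\quad B\to b$$

is a base grammar for $\{ab,aabb\}$. Adding $C\to SB$ gives $\{a^ib^i: i\ge1\}$, which therefore has level one.

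For lower bounds we use a more generous measure. A grammar is *flat* if its start symbol occurs in no RHS. Its rules may have any length, including zero. Let $\mathrm{rec}(L)$ be the least $k$ such that $L$ has a flat grammar with $k$ non-terminals besides the start symbol.

**Lemma 1:** If $L$ has a grammar with at most $k$ back rules, or with at most $k$ non-terminals, then $\mathrm{rec}(L)\le k$. In particular $\mathrm{rec}(L)$ is at most the level of $L$.

**Proof:** Add a new start symbol $S'$ and the rule $S'\to S$. This settles the second case. In the first case let $Z$ be the set of left hand sides of the back rules. In the rules for $Z\cup\{S'\}$, repeatedly expand every non-terminal outside $Z$ in all possible ways. The graph has no cycle outside $Z$, so the process stops. The other non-terminals can then be discarded. ∎

The construction has three stages.

1. A context free grammar can compare the lengths of two blocks of letters by generating them together. Section 3 shows that it is undecidable whether a regular family of such comparisons covers all but finitely many cases.

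2. A regular language cannot demand a comparison directly, so Section 4 does it indirectly. Each letter receives one of $2^m$ labels, and the target contains every well-formed string whose labels are all equal. A grammar with few non-terminals cannot remember the label, so it also generates strings in which two labels are mixed. The places where the label changes reveal how the string was derived, and a finite automaton can inspect them. This gives a gap between $O(m)$ and about $2^{m/2}$ non-terminals.

3. Section 5 packs the $O(m)$ non-terminals into a single back rule. The lower bound loses only a factor $O(m^2)$.

We use the standard facts that the set FIN of Turing machines accepting finitely many inputs is $\Sigma_2$-complete, that its complement is not recursively enumerable, and that it is not decidable in the limit [14].

## 3 A Space of Length Tests

A *skeleton* is a string $u=\sigma_0\sigma_1\cdots\sigma_r$ over an alphabet $\Gamma$, with $r\ge1$. It has $r$ *gaps*, gap $i$ lying between $\sigma_{i-1}$ and $\sigma_i$. A *length assignment* gives each gap $i$ an integer $\ell_i\ge0$.

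**Definition:** A *test automaton* is a non-deterministic automaton over $\Gamma$ with states $0,\dots,p$. The start state $p$ has no incoming arcs, the only final state $0$ has no outgoing arcs, and there is no arc from $p$ to $0$. The other states are *inner*, so an accepting run assigns an inner state to every gap.

An inner state may carry one of the *roles* $1,1',2,2'$. For $c=1,2$, each accepting run must give the roles $c$ and $c'$ either to no gap, or to exactly one gap each. If both pairs occur, one pair must lie between the two gaps of the other.

An accepting run *succeeds* on a length assignment if, for each pair that occurs, the gap with role $c$ is no longer than the gap with role $c'$. A skeleton is *covered* if on every length assignment some accepting run succeeds.

For example, two runs that test $\ell_1\le\ell_2$ and $\ell_2\le\ell_1$ cover a skeleton, although neither does so alone. The idea of the next proof is that a failed test with two comparisons is an implication, and that implications can carry an induction along two strings.

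**Lemma 2:** From a Turing machine $M$ one can compute a test automaton whose uncovered skeletons are in one to one correspondence with the inputs accepted by $M$.

**Proof:** Take $M$ to be deterministic, with one semi-infinite tape. Assume that it halts on accepting and that its initial state is not accepting. Write configurations with the state attached to the scanned symbol, and allow padding by blanks.

Let $K$ be the set of two-track strings, divided into rows by $\#$, such that:

- in each row the lower configuration is the successor of the upper one;
- the first upper configuration is initial and the last lower one is accepting;
- some configuration does not end in a plain blank;
- the letters of the first row and of the last row are flagged as such.

The set $K$ is regular. Let $g$ read the upper track and erase the first row, and let $h$ read the lower track and erase the last row. Each maps a letter to a letter or to the empty string. The strings $z\in K$ with $g(z)=h(z)$ are the accepting computations written at their least width, so there is one for each accepted input. Append an end marker $\dashv$ to the strings of $K$, and let $g$ and $h$ preserve it.

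Let $z\in K$, and let $v$ be a string over the output alphabet whose only $\dashv$ is its last letter. The skeleton of $(z,v)$ is $z$ followed by the reversal of $v$, in disjoint alphabets, with every letter written five times. Each letter thus owns four gaps. Number these $1$ to $4$, from the left for letters of $z$ and from the right for letters of $v$. Skeletons not of this form are accepted by a run without roles, so they are covered.

Write $g(z)=x_1x_2\cdots$ and $v=y_1y_2\cdots$. For $\kappa=1,2$, let $\alpha_i^\kappa$ be the length of gap $\kappa$ of the letter of $z$ that produces $x_i$. Let $\beta_j^\kappa$ be the length of gap $\kappa$ of $y_j$. The automaton has a run for each of the following tests, for all indices that exist:

1. $\beta_1^\kappa\le\alpha_1^\kappa$;
2. $\alpha_i^\kappa\le\beta_j^\kappa$ and $\beta_{j+1}^\kappa\le\alpha_{i+1}^\kappa$;
3. $\alpha_i^1\le\beta_j^1$ and $\alpha_i^2\le\beta_j^2$, provided $x_i\ne y_j$.

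It has the same tests for $h$, using gaps 3 and 4, and no other accepting runs on this skeleton. The indices $i$ and $j$ are chosen independently, so a finite automaton can select the gaps. The pairs are nested because $v$ is reversed.

Suppose that all tests fail on some assignment. By tests 1 and 2 and induction, $\alpha_i^\kappa<\beta_i^\kappa$ whenever both exist. By test 3, $x_i=y_i$ whenever both exist. The end markers then give $g(z)=v$. Likewise $h(z)=v$.

Conversely, suppose $g(z)=h(z)=v$. Put

$$\alpha_i^1=2i,\qquad \beta_j^1=2j+1,\qquad \alpha_i^2=2(|v|-i),\qquad \beta_j^2=2(|v|-j)+1,$$

and do the same for $h$. Test 1 fails. The two halves of test 2 contradict each other. The comparisons of test 3 require $i=j$, and then $x_i=y_j$. So the skeleton is uncovered. ∎

## 4 A Regular Language with Labels

Fix a test automaton. We may assume that it has a spare inner state $f$ with no arcs and no role. The *idle run* on a skeleton assigns $f$ to every gap.

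With a new letter $a$, represent a skeleton and a length assignment by

$$w(u,\ell)=\sigma_0\,a^{p(\ell_1+1)}\,\sigma_1\cdots a^{p(\ell_r+1)}\,\sigma_r .$$

These strings form the regular language $B=\Gamma((a^p)^+\Gamma)^+$. A *position* is a place between two adjacent letters, and it belongs to exactly one gap. Its *offset* is the number of $a$'s between it and the preceding skeleton letter, modulo $p$. We read offsets as states.

Suppose the letters of a string in $B$ are coloured with two colours. A *change* is a position between letters of different colours.

**Definition:** A colouring is *legal* if it meets three conditions.

- **(L1)** There is a run on the skeleton, accepting or idle, such that the offset of every change is the state of its gap.
- **(L2)** If all skeleton letters have the same colour and some change has an offset with role $c\in\{1,2\}$, then some change has an offset with role $c'$.
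- **(L3)** If some change has offset $f$, then all skeleton letters have the same colour.

Legal colourings form a regular language, and exchanging the two colours preserves legality.

Now give each letter a *label* in $\{0,1\}^m$. A change is a position between different labels, and its *depth* is the first coordinate in which they differ. *Slice $j$* is the colouring given by coordinate $j$. If all changes have depth $j$, they are exactly the changes of slice $j$.

**Definition:** $R_m$ consists of all labelled strings of $B$, except those for which there is a $j$ such that the string has a change, all its changes have depth $j$, and slice $j$ is illegal.

The lower bound will use the following consequence of the definition.

> (∗) A string of $R_m$ that uses exactly two labels is legal when the labels are read as colours.

**Lemma 3:** One can compute from the test automaton an integer $C$ with the following property. If only finitely many skeletons are uncovered, then for every $m\ge1$ the language $R_m$ has a grammar with at most $Cm$ non-terminals in which every RHS begins with a terminal.

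**Proof:** We first build a grammar $G$ for $B$. It has a non-terminal $[q,q']$ for each pair of states, and its start symbol is $[p,0]$. Call two states *mates* if their roles are $c$ and $c'$ in either order. For all $q'$ the rules are:

- $[q,s]\to a^{p-q}\sigma a^{s}$ and $[q,q']\to a^{p-q}\sigma a^{s}\,[s,q']$, for each arc $(q,\sigma,s)$;
- $[q,q']\to a^p\,[q,q']$, if $q$ is inner and does not have role 1 or 2;
- $[q,s]\to a^p\,[q,s]\,a^p$ and $[q,q']\to a^p\,[q,s]\,a^p\,[s,q']$, if $q$ and $s$ are mates.

Call each $a^p$ displayed here a *unit*. By induction on derivations, $[q,q']$ derives the pieces $a^{p-q}\sigma a^s$ of a path from $q$ to $q'$, with units placed at the states of the path. A unit at a state of role $c\in\{1,2\}$ is always produced together with a unit at a state of role $c'$.

These rules generate only strings of $B$, and they generate $w(u,\ell)$ whenever some accepting run succeeds on $\ell$. For each compared pair, the rules for mates produce all units of the gap with role $c$, and equally many units of the gap with role $c'$. This is possible because the pairs are nested. All remaining units are produced singly.

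Add a non-terminal $U$ with rules $U\to a^pU$ and $U\to a^p$. For each of the finitely many uncovered skeletons add all the rules

$$[p,0]\to\sigma_0\gamma_1\sigma_1\cdots\gamma_r\sigma_r,\qquad \gamma_i\in\{a^p,\ a^fUa^{p-f}\}.$$

Now $L(G)=B$. The number of non-terminals does not depend on how many skeletons are uncovered, or on their lengths.

Take a derivation in $G$, and colour its string so that the terminals of each rule application share a colour. We claim that the colouring is legal.

If the derivation starts with a rule for an uncovered skeleton, then all skeleton letters share a colour and all changes have offset $f$. The three conditions hold with the idle run.

Otherwise changes occur only at the ends of arc pieces and units, where the offset is the state of the gap. This gives (L1), and (L3) holds because $f$ does not occur. For (L2), suppose all skeleton letters, and hence all arc pieces, have one colour. A change in the gap with role $c$ means that some unit there has the other colour. So does its companion in the gap with role $c'$, and that gap therefore contains a change. This proves the claim.

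Replace each rule of $G$ by $2^m$ copies, one for each label, giving that label to all terminals of the copy. The non-terminals are left as they are. The new grammar generates every labelled string of $B$ that has no change. By the claim, every slice of every string it generates is legal, so it generates only strings of $R_m$.

It remains to generate the strings of $R_m$ that have changes. For each $j$ use a right linear grammar that emits one to three letters per rule, and so can see the changes inside each emitted group. Its non-terminals record:

- the state of an automaton for $B$;
- the state of an automaton for the legality of slice $j$;
- whether a change of depth $j$ has been seen;
- whether a change of another depth has been seen.

It may stop when the underlying string is in $B$, a change of depth $j$ has been seen, and either slice $j$ is legal or another depth has been seen. Every such string lies in $R_m$. Conversely, any one or two changes can be placed inside groups of at most three letters. So every string of $R_m$ with a change is generated for some $j$.

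Finally, give a new start symbol the right hand sides of the start symbols of these $m+1$ grammars. ∎

We turn to the lower bound. The idea is to find a label whose derivation tree can be probed, two places at a time, with material from the trees of other labels. Legality forces the probes to spell out an accepting run, and then forces that run to succeed.

**Lemma 4:** If infinitely many skeletons are uncovered, then $\mathrm{rec}(R_m)\ge 2^{m/2}/4$.

**Proof:** Suppose $H$ is a flat grammar for $R_m$ with $k$ non-terminals besides the start symbol, where $16k^2<2^m$. Let $N\ge2$ bound the length of its right hand sides. Choose an uncovered skeleton $u=\sigma_0\cdots\sigma_r$ with at least $N+3$ letters, and an assignment $\ell$ on which no accepting run succeeds.

Success depends only on the relative order of the lengths. We may therefore enlarge them, from the smallest upward and preserving that order, until each gap $i$ of $w(u,\ell)$ has more than $N^{(k+2)(e_i+1)}$ letters. Here $e_i$ counts the skeleton letters together with the letters in gaps strictly shorter than gap $i$. For each label $\lambda$, fix a derivation tree $T_\lambda$ of $w(u,\ell)$ with every letter labelled $\lambda$.

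A *pump* is a pair of nodes, one below the other and bearing the same non-terminal $X$, such that in the corresponding derivation $X\Rightarrow^*xXy$ the string $xy$ is non-empty and contains no skeleton letter. Its *feet* are the position at the left end of $x$, if $x$ is non-empty, and the position at the right end of $y$, if $y$ is non-empty.

*Step 1: In each tree, every gap $i$ contains a foot of a pump that has no foot in a strictly shorter gap.*

Descend from the root, always to a child with the most leaves in gap $i$. Such leaves branch off this path at more than $(k+2)(e_i+1)$ nodes. The letters counted by $e_i$ branch off at no more than $e_i$ nodes. Removing the latter nodes leaves at most $e_i+1$ stretches of the path. In one stretch, leaves of gap $i$ branch off at more than $k+1$ nodes. Two of these nodes bear the same non-terminal, and they form the required pump.

*Step 2: Choice of a label.*

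The *type* of a pump records $X$ and which of $x,y$ are non-empty. A node other than the root whose yield contains a skeleton letter also has a type, namely its non-terminal. There are at most $4k$ types in all.

Call $\lambda$ *isolated* if some two types, possibly equal, occur together in $T_\lambda$ and in no other tree. Each pair of types isolates at most one label, so at most $16k^2$ labels are isolated. Fix a label $\lambda$ that is not.

Given any one or two pumps of $T_\lambda$, there is then a single label $\mu\ne\lambda$ whose tree has pumps of the same types. At the upper node of each given pump, insert $p$ repetitions of the corresponding pump of $T_\mu$. This puts a non-empty string of $a$'s labelled $\mu$ at each foot, and nowhere else. The inserted lengths are multiples of $p$, so offsets are preserved. The changes of the new string therefore have exactly the gaps and offsets of the feet. The string is generated by $H$, so by (∗) it is legal. We call this *probing* the pumps.

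*Step 3: Each gap determines a state.*

By probing and (L1), any two feet in gap $i$ of $T_\lambda$ have the same offset. Call it $q_i$; it exists by Step 1. Probing pumps with feet in gaps $i$ and $i+1$ shows that some accepting or idle run on $u$ gives these gaps the states $q_i$ and $q_{i+1}$.

Only the idle run uses $f$, so either every $q_i$ equals $f$ or none does. In the latter case $(p,\sigma_0,q_1)$, all the $(q_i,\sigma_i,q_{i+1})$, and $(q_r,\sigma_r,0)$ are arcs. The $q_i$ then form an accepting run.

*Step 4: The run is not idle.*

Suppose every $q_i$ equals $f$. Let $\eta$ be a lowest non-terminal node of $T_\lambda$ whose yield contains a skeleton letter. All skeleton letters in its yield are its children, so there are at most $N$ of them. At least three lie outside. Hence the first gap or the last gap lies outside the yield of $\eta$, together with both of its bounding letters. Take a pump with a foot in that gap. Its upper node is not in the subtree of $\eta$.

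Some $T_\mu$ with $\mu\ne\lambda$ contains both a node of the type of $\eta$ and a pump of the type of this pump. Replace the subtree at $\eta$ by the subtree at that node, and insert the pump as in Step 2. The resulting string is in $R_m$. It has skeleton letters of both labels and a change of offset $f$. This contradicts (∗) and (L3).

*Step 5: The run is not accepting.*

Suppose it is. It does not succeed, so for some $c$ the gap $i$ with role $c$ is strictly longer than the gap $j$ with role $c'$. Probe only the pump that Step 1 gives for gap $i$. All skeleton letters keep the label $\lambda$, and there is a change whose offset has role $c$. By (L2), a foot of this pump has an offset with role $c'$. By Step 3 that foot lies in gap $j$, the only gap with this role. But gap $j$ is strictly shorter than gap $i$, contrary to the choice of the pump.

Both cases of Step 3 are impossible, so $H$ does not exist. ∎

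## 5 Reduction to a Single Rule

We now merge all non-terminals into one. Every letter will be preceded by $d$ copies of a new letter $t$. A rule asks for the $j$th non-terminal by writing $t^j$, and a rule for the $i$th non-terminal answers by writing $t^{d-i}$. A wrong answer leaves a visible defect. We keep the target regular by admitting all defective strings.

Let $R\subseteq\Omega^+$ and $d\ge2$. Let $\rhd$ and $t$ be new letters, and put $\Omega'=\Omega\cup\{\rhd\}$. A *defect* is a string $t^{d+1}$, or a string $xt^ey$ with $x,y\in\Omega'$ and $e<d$. A string is *broken* if it contains a defect. Define $C_d(R)$ to consist of

- the strings $\rhd\,t^dx_1\,t^dx_2\cdots t^dx_s$ with $x_1x_2\cdots x_s\in R$, and
- all broken strings that begin with $\rhd$ and end with a letter of $\Omega'$.

**Lemma 5:**

(a) $\mathrm{rec}(R)\le(d+2)^2\,\mathrm{rec}(C_d(R))$.

(b) Suppose $R$ has a grammar with at most $d-1$ non-terminals in which every RHS begins with a terminal. Then $C_d(R)$ has a flat grammar with non-terminals $S$ and $W$ only, in which every occurrence of $W$ in a RHS immediately follows a terminal.

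**Proof:** (a) The language $\rhd(t^d\Omega)^*$ has a partial automaton with $d+2$ states. Intersect a flat grammar for $C_d(R)$ with it in the usual way, replacing each non-terminal $X$ other than the start symbol by triples $(q,X,q')$. Then erase $\rhd$ and $t$.

(b) Number the non-terminals $X_1,X_2,\dots$, with $X_1$ the start symbol. Translate each rule $X_i\to xY_1\cdots Y_s$ into

$$W\to t^{d-i}x\,\hat Y_1\cdots\hat Y_s,$$

where $\hat y=t^dy$ for a terminal $y$, and $\hat X_j=t^jW$. Add $S\to\rhd\,tW$. For all $x\in\Omega'$ add

$$S\to\rhd\,t^dW,\qquad W\to xt^dW,\qquad W\to t^dxW,\qquad W\to t^dx .$$

Put $P=d+1$, so that every defect has length at most $P$. For each broken $z$ with $|z|\le3P$ add $W\to zW$, and also $W\to z$ if $z$ ends in $\Omega'$. When $z$ begins with $\rhd$, give $S$ the same right hand sides.

*Only strings of $C_d(R)$ are generated.* Every string derived from $S$ or $W$ ends in $\Omega'$, and those derived from $S$ begin with $\rhd$. So it is enough to consider the derivation of an unbroken string, which uses no rule with a broken $z$.

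Each remaining rule for $W$ begins with $t^{d-i}x$, where $0\le i\le d$ and $x\in\Omega'$. Call $i$ its *kind*. Each occurrence of $W$ is preceded by exactly $j$ copies of $t$, for some $j$, and we call $j$ its kind. Applying the rule to the occurrence puts $j+d-i$ copies of $t$ between two letters of $\Omega'$, so $i=j$. A rule of kind $d$ always leaves an occurrence of kind $d$, so the derivation cannot start with $S\to\rhd\,t^dW$. It therefore starts with $S\to\rhd\,tW$ and copies a derivation of the given grammar.

*All strings of $C_d(R)$ are generated.* The translated rules give the unbroken ones. Call a string *ready* if a defect lies within its first $2P$ letters.

A broken string that is not ready can be written as

$$t^e(x_1t^d)\cdots(x_st^d)\,w'',\qquad e\le d,\quad w''\text{ ready}.\tag{1}$$

To see this, let $b\ge2P$ be the length of its longest unbroken prefix. Letters of $\Omega'$ occur in this prefix with period $P$. Begin $w''$ at the one whose index lies between $b-2P+2$ and $b-P+1$. A defect ends at index $b+1$, and it lies within the first $2P$ letters of $w''$. Note that if the string begins with $\rhd$, then $e=0$ and $s\ge1$.

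We show by induction on length that $W$ derives every ready string $w$ that ends in $\Omega'$. If $|w|\le3P$, one rule suffices. Otherwise write $w=zw'$ with $|z|=2P$, so that $z$ is broken and $|w'|>P$. There are three cases.

1. If $w'$ is ready, use $W\to zW$ and induction.
2. If $w'$ is broken but not ready, write it in the form (1). Use $W\to zt^eW$, then the rules $W\to x_it^dW$, then induction.
3. If $w'$ is unbroken, then $w'=t^ex_0(t^dx_1)\cdots(t^dx_s)$ with $e\le d$ and $s\ge1$. Use $W\to zt^ex_0W$ and then rules of kind 0.

Finally let $w$ be a broken string of $C_d(R)$. If $w$ is ready, the first rule of the derivation just given is also available to $S$. If it is not, use (1), beginning with $S\to\rhd\,t^dW$. ∎

The alphabet has size exponential in $m$. An automaton that decodes a binary encoding would therefore be too large for the argument of part (a). We avoid this loss by writing every letter twice.

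Identify the letters of an alphabet with distinct bit strings of one length. For $x=b_1\cdots b_s$ put

$$\bar x=0b_10b_2\cdots0b_s0,\qquad \varphi(x)=11\,\bar x\,\bar x .$$

**Lemma 6:** For every context free language $L$, $\mathrm{rec}(L)\le\mathrm{rec}(\varphi(L))$.

**Proof:** Let $\Lambda$ be the length of a codeword. In a concatenation of codewords, $11$ occurs only at the start of a codeword, and every substring longer than $\Lambda$ contains it. Call the last symbol of the first $\bar x$ the *pivot*. The part of the codeword before the pivot determines $x$, and so does the part after it.

Take a flat grammar for $\varphi(L)$. We first arrange that non-terminals other than the start symbol derive only strings longer than $\Lambda$. To do so, add every rule obtained by replacing some non-terminal occurrences in a RHS by strings of length at most $\Lambda$ that they derive. Then delete the rules, other than start rules, whose RHS is a terminal string of length at most $\Lambda$. The language is unchanged, since the maximal proper subtrees with short yields can be absorbed into their parents. Discard useless rules.

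Consider an occurrence of a terminal $b$ in a rule $X\to\beta\,b\,\gamma$. A string derived with this rule has the form $y\,\beta'b\,\gamma'z$. The context $(y,z)$ and the yields $\beta'$ and $\gamma'$ can be varied independently. We claim that no such variation alters the place of $b$ within its codeword or, if $b$ is a pivot, the letter encoded.

- Varying $\beta'$ preserves everything to the right of $b$.
- Varying $\gamma'$ preserves everything to the left of $b$.
- The context can vary only if $X$ is not the start symbol. Then $\beta'b\gamma'$ is longer than $\Lambda$, so it contains $11$, which fixes the place of $b$. If $b$ is a pivot, this string also contains one of the two parts of its codeword.

This proves the claim. Replace each pivot occurrence in the rules by its letter, and erase all other terminals. The result is a flat grammar for $L$. ∎

**Theorem 1:** Fix a rational $\delta$ with $0<\delta<1/2$. Given a Turing machine $M$ and an integer $k$, one can compute a deterministic automaton over $\{0,1\}$ with $n$ states, where $n^\delta\ge k$, whose language $L$ has the following properties.

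1. If $M$ accepts finitely many inputs, then $L$ has level one. It also has a context free grammar with two non-terminals.
2. If $M$ accepts infinitely many inputs, then every context free grammar for $L$ needs more than $n^\delta$ back rules and more than $n^\delta$ non-terminals.

**Proof:** Take the test automaton of Lemma 2 and the constant $C$ of Lemma 3. For an $m$ to be chosen, put $d=Cm+1$ and

$$L=\varphi(C_d(R_m)).$$

The bit string of a letter is a tag of constant length followed by its label. The letters $t$ and $\rhd$ have zeros in place of a label.

*The automaton.* It keeps the most recent label in an $m$-bit register. While reading the first copy of a new label it overwrites the register bit by bit, noting the first difference. It then checks the second copy against the register. The codes of $t$ and $\rhd$ are checked without using the register.

It also stores four quantities, each with $O(m)$ possible values:

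- its place in the current codeword;
- the depth of the current change;
- the depths seen so far (none, a single $j$, or several);
- the length of the current run of $t$'s, up to $d+1$.

Everything else takes a number of states independent of $m$. In particular, legality is checked on the colouring given by the parity of the number of changes so far. Thus $2^m\le n=O(m^42^m)$, with a constant computable from $M$. Since $\delta<1/2$, we can find an $m$ with

$$k\le n^\delta<\frac{2^{m/2}}{4(d+2)^2}.$$

*The infinite case.* Lemmas 2, 4, 5(a) and 6 give $\mathrm{rec}(L)>n^\delta$. Apply Lemma 1.

*The finite case.* Lemmas 2, 3 and 5(b) give a grammar for $C_d(R_m)$ with non-terminals $S$ and $W$. Applying $\varphi$ to its terminals gives a grammar for $L$ with two non-terminals, in which every $W$ in a RHS follows a $0$.

In the rules for $W$, replace each $0W$ by a new non-terminal $Z$. Add $Z\to0w_0$, where $W\to w_0$ is one of the rules with a terminal RHS. The graph is now acyclic, in the order $S,W,Z$. Every rule is used in some derivation, and every RHS has length at least two. Introduce $A_0\to0$ and $A_1\to1$, and split the right hand sides with fresh non-terminals. The result is a base grammar.

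Adding the single rule $Z\to A_0W$ restores the language $L$. Since $L$ is infinite, its level is exactly one. ∎

**Corollary 1:** For each fixed $k\ge1$, it is $\Sigma_2$-complete to decide whether the language of a deterministic automaton over $\{0,1\}$ has level at most $k$. For $0<\delta<1/2$, no algorithm computes from an $n$-state automaton a number lying between the level and $n^\delta$ times the level. This remains true if the algorithm may revise its answer finitely often. The same inapproximability holds for the least number of non-terminals.

**Proof:** The condition says that there exist a base grammar and at most $k$ further rules that agree with the automaton on every string, so it is in $\Sigma_2$. Theorem 1 reduces FIN to it. For the approximation claims, apply the theorem with a rational $\delta'$ between $\delta$ and $1/2$, and with $n$ so large that $n^{\delta'}\ge2n^\delta$. An approximation would then decide FIN in the limit. ∎

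## 6 Structural Examples and Felicity Conditions

In the finite case of Theorem 1, the uncovered skeletons are written out in the rules. They cost structure but no recursion. We now show that an uncomputable amount of structure is unavoidable, even if far more recursion is allowed than the target needs. The *size* of a grammar is the total number of symbols in its rules.

**Theorem 2:** Let $0<\delta<1/2$ and let $F$ be a computable function. For infinitely many $n$ there is a language of level one, accepted by an $n$-state deterministic automaton over $\{0,1\}$, for which every context free grammar with at most $n^\delta$ back rules has size greater than $F(n)$.

**Proof:** By increasing $\delta$ we may take it to be rational. Suppose the statement is false. After changing finitely many values of $F$, every level one language with an $n$-state automaton has a grammar of size at most $F(n)$ with at most $n^\delta$ back rules.

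Given $M$, construct the automaton of Theorem 1 and list all grammars meeting these two bounds. Up to renaming there are finitely many. If $M$ is in FIN, one of them generates $L$. If it is not, none does. So $M$ lies outside FIN exactly when every listed grammar disagrees with the automaton on some string. This makes the complement of FIN recursively enumerable, which is false. ∎

Call an example *structural* if completing its parse introduces a new non-terminal. Nowlan's length bounds concern these examples. Following VanLehn's idea of felicity conditions [15], he also proposes that a teacher tell the learner which examples are structural. The next result holds whatever order and whatever advice the teacher chooses.

**Corollary 2:** Let $0<\delta<1/2$ and let $F$ be computable. For infinitely many $n$ there is a level one language $L\subseteq\{0,1\}^+$ with an $n$-state deterministic automaton and the following property. Any sequence of CNF parse completions that leads from the empty grammar to a grammar for $L$ with at most $n^\delta$ back rules uses a structural example longer than $F(n)$.

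**Proof:** Suppose all structural examples have length at most $b=F(n)$. Rules are never removed, so each string causes at most one completion. There are fewer than $2^{b+1}$ strings of length at most $b$, and a CNF derivation tree for one of them has fewer than $2b$ non-terminal nodes. The final grammar therefore has at most $v=1+b\,2^{b+2}$ non-terminals. It has at most $v^3+2v$ rules, so its size is bounded by a computable function of $n$. Apply Theorem 2 to that function. ∎

## 7 Conclusion

Short structural examples suffice to place a target somewhere in the partial order of parse completion. For CNF hypotheses, no computable length suffices to place it near its least possible level. This is so even for binary regular targets of level one, and even if "near" allows a factor $n^\delta$ with $\delta<1/2$. Nor can the level be estimated within that factor from a complete description of the target. For context free hypotheses, Nowlan's question therefore has a negative answer.

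Two cases are left open. An $n$-state automaton gives a grammar with $n$ non-terminals, so the exponent in Theorem 1 cannot exceed one, but our argument probes two places at once and stops at one half. Also, our level one grammars use self-embedding to compare lengths. The results therefore say nothing about the corresponding level when hypotheses are restricted to be right linear.

## References

[1] Arenas, M., Barceló, P., Cofré, L. and Kozachinskiy, A. Language generation: Complexity barriers and implications for learning. arXiv:2511.05759, 2025.

[2] Bader, C. and Moura, A. A generalization of Ogden's lemma. *Journal of the ACM* 29(2):404-407, 1982.

[3] Bucher, W. and Hagauer, J. It is decidable whether a regular language is pure context-free. *Theoretical Computer Science* 26:233-241, 1983.

[4] Gruber, H., Holzer, M. and Kutrib, M. On measuring non-recursive trade-offs. arXiv:0907.5063, 2009.

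[5] Gruska, J. On a classification of context-free languages. *Kybernetika* 3(1):22-29, 1967.

[6] Gruska, J. Complexity and unambiguity of context-free grammars and languages. *Information and Control* 18:502-519, 1971.

[7] Hartmanis, J. On the succinctness of different representations of languages. *SIAM Journal on Computing* 9(1):114-120, 1980.

[8] Hashiguchi, K. Algorithms for determining relative star height and star height. *Information and Computation* 78:124-169, 1988.

[9] Jiang, T. and Ravikumar, B. Minimal NFA problems are hard. *SIAM Journal on Computing* 22(6):1117-1141, 1993.

[10] Meyer, A. R. and Fischer, M. J. Economy of description by automata, grammars, and formal systems. In *12th Annual Symposium on Switching and Automata Theory*, pages 188-191. 1971.

[11] Mika, M. and Szykuła, M. The Frobenius and factor universality problems of the Kleene star of a finite set of words. *Journal of the ACM* 68(3), 2021.

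[12] Neven, F., Schwentick, T. and Vianu, V. Finite state machines for strings over infinite alphabets. *ACM Transactions on Computational Logic* 5(3):403-435, 2004.

[13] Nowlan, S. *Parse Completion: A Study of an Inductive Domain.* Technical Report PCG-11, Carnegie-Mellon University, 1987.

[14] Soare, R. I. *Recursively Enumerable Sets and Degrees.* Springer, Berlin, 1987.

[15] VanLehn, K. Learning one subprocedure per lesson. *Artificial Intelligence* 31(1):1-40, 1987.
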